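\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}

\newcommand{\BB}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\allowdisplaybreaks

\begin{document}

\title{The Price of Core Selection in Electricity Markets\\ with Complementary Supplies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Core-selecting mechanisms have been proposed for electricity markets because they resist collusion and shill bidding, and it has been suggested that the most nearly truthful of them are also nearly efficient. We determine how efficient the best core-selecting mechanism can be in its best equilibrium, in a reverse auction with $k$ zero-cost generators whose supplies are needed in equal amounts. Bids are nonnegative and uncapped, and they are submitted before the generators learn the operator's second stage price. A take-it-or-leave-it offer is fully efficient in this market. Core-selecting mechanisms, even when designed for the distribution of the price, guarantee only a fraction $(\Theta(1/k))^k$ of the optimal welfare. For pure equilibria, with nonconvex bids allowed, the guarantee is exactly $1$, $1/2$ and $1/9$ for one, two and three generators, and zero for four or more. The upper bound $(O(1/k))^k$ persists in an exchange with a commonly known second stage cost, independent types and bids confined to true capacities, in which a truthful budget-balanced mechanism is fully efficient. For the reverse auction with an exponentially distributed price, we find the best attainable efficiency exactly. With ten generators it is about $3.5\%$.
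\end{abstract}

\section{Introduction}\label{sec:1}

An electricity market operator dispatches generators according to their bids. The dispatch is therefore only as good as the bids, and the bids depend on how the generators are paid. The Vickrey-Clarke-Groves (VCG) mechanism makes truthful bidding a dominant strategy. When supplies are complements, however, it can pay the winners far more than the operator would need to replace them, and it rewards collusion and shill bidding~\cite{karaca2019}.

Core-selecting mechanisms~\cite{day2008} rule out such payments. Karaca and Kamgarpour~\cite{karaca2020} developed them for a general class of electricity markets. They showed that these are exactly the mechanisms supported by competitive prices, possibly nonlinear ones, so that locational marginal pricing (LMP) is one of them. They also proposed the maximum payment core-selecting (MPCS) mechanism, which minimizes the sum of the bidders' gains from unilateral misreports. Following~\cite{parkes2001}, they put forward this approximate truthfulness as a route to approximate efficiency. This paper asks what efficiency guarantee could be proved, for the MPCS mechanism or for any other way of choosing payments from the core.

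Under complete information, core-selecting auctions have efficient equilibria~\cite{day2008}. Under incomplete information, Goeree and Lien~\cite{goeree2016} showed that equilibrium outcomes cannot in general lie in the core of the true valuations unless the VCG outcome does. Prasad, Balcan and Sandholm~\cite{prasad2025} refined the impossibility of truthful core selection for restricted type spaces. These results do not bound the welfare that must be lost. Equilibrium welfare has been evaluated for specific payment rules in small auctions, both analytically~\cite{goeree2016,ausubel2020} and by computational search~\cite{bunz2018}. The closest worst-case analysis is that of Babaioff, Blumrosen and Nisan~\cite{babaioff2017}, who study Cournot's game between two sellers of perfect complements and show that its best pure equilibrium can lose an unbounded factor. Their game is the pay-as-bid mechanism in our market with two generators and linear bids. A general core-selecting mechanism has much more freedom, since it can spend the operator's surplus on rewarding low bids. With two generators, we will see that this freedom reduces the unbounded factor to two.

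Budget-balance alone can also force inefficiency when several parties hold private information~\cite{myerson1983,mailath1990}. The losses in this paper have a different cause. In our markets, a mechanism that is truthful, individually-rational and within the operator's budget attains the full optimum.

We make four contributions. First, we consider reverse auctions with $k$ perfectly complementary zero-cost generators, uncapped bids and a second stage price unknown to the bidders. We give a price distribution for which every equilibrium of every core-selecting mechanism attains at most a fraction $k(16/(k-1))^{k-1}$ of the optimal welfare. Conversely, for every distribution with finite mean, some core-selecting mechanism has an equilibrium attaining $(25k+1)^{-k}$. Up to a factor $e^{O(k)}$, the best guarantee is thus $1/k!$. Second, we determine the best guarantee for pure equilibria in the same markets, with nonconvex bids allowed. It equals $1$, $1/2$, $1/9$ and $0$ for $k=1$, $2$, $3$ and $k\geq4$. Third, we carry the negative part of the first result over to exchanges in which all uncertainty comes from the bidders' independent types and bids respect true capacities. Fourth, we solve the reverse auction exactly for an exponentially distributed price. The theorems of~\cite{karaca2020} are not contradicted. Our results show how weak any efficiency guarantee added to them would have to be.

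Section~\ref{sec:2} describes the market and the measure of efficiency. Section~\ref{sec:3} treats mixed equilibria, pure equilibria and exchanges in turn. Section~\ref{sec:4} gives numerical values for the exponential distribution. The proofs are collected in the appendices.

\section{Mechanism Framework}\label{sec:2}

We study an instance of the reverse auction of~\cite{karaca2020}. The generators are $L=\{1,\ldots,k\}$. Each can supply any amount in $[0,1]$ at zero true cost. A \textit{bid} is a lower semicontinuous function $b_l:[0,1]\to[0,\infty]$ with $b_l(0)=0$, where the value $\infty$ marks amounts that are not offered. The \textit{linear bid with price} $t\geq0$ is $b_l(x)=tx$. Given the bid profile $\BB=\{b_l\}_{l\in L}$ and the second stage price $\theta\geq0$, the operator solves
\begin{equation}\label{eq:market}
\begin{split}
J(\BB)=&\min_{x,\,y}\ \sum_{l\in L}b_l(x_l)+\theta y\\
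&\ \mathrm{s.t.}\ \ x_l+y=1\ \ \forall l\in L,\quad 0\leq y\leq1.
\end{split}
\end{equation}
All generators supply the same amount $z=1-y$. With $B=\sum_{l\in L}b_l$, the dispatch $z$ is a maximizer of $\theta z-B(z)$.

Problem~\eqref{eq:market} has two readings. In a reserve market, there are $k$ products and a second stage product that can replace all of them at once, as in~\cite[Example~2]{karaca2019}. In a DC power flow model, $k$ generator buses are connected by identical lines to a load of size $k$, and consecutive generator buses are joined by lines with zero limit. The generator buses then share one phase angle, so their injections are equal. The remaining demand is bought at the load bus at the unit price $\theta/k$.

\subsection{Core-selecting mechanisms}

Let $p_l$ be the payment to generator $l$. The revealed utilities are $\bar u_l=p_l-b_l(z)$ for the generators and $\bar u_0=-\sum_lp_l-\theta y$ for the operator. For $S\subseteq L$, let $J(\BB_S)$ be the value of~\eqref{eq:market} when the generators outside $S$ supply nothing. A mechanism is \textit{core-selecting} if it dispatches a solution of~\eqref{eq:market} and its payments always satisfy $\bar u_l\geq0$ for $l\in L$ and $\bar u_0+\sum_{l\in S}\bar u_l\geq-J(\BB_S)$ for $S\subseteq L$. Since $J(\BB_S)=\theta$ for every $S\neq L$, these conditions reduce to
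\begin{equation}\label{eq:core}
p_l\geq b_l(z)\quad\forall l\in L,\qquad\qquad\sum_{l\in L}p_l\leq\theta z.
\end{equation}
The pay-as-bid mechanism leaves the revealed surplus $\theta z-B(z)$ with the operator. The MPCS mechanism divides it equally among the generators. The VCG mechanism gives all of it to every generator, and so is not core-selecting for $k\geq2$.

We impose nothing beyond~\eqref{eq:core}. The payments and the tie-breaking rule may be discontinuous, asymmetric or randomized, and they may depend on the distribution of $\theta$.

\subsection{Efficiency in equilibrium}

As in the supply function model of~\cite{klemperer1989}, generators bid before the market conditions are revealed to them. They know the distribution of $\theta$, which satisfies $0<\E[\theta]<\infty$, and the operator knows its value when clearing the market. An \textit{equilibrium} is a Nash equilibrium, possibly mixed, of the game in which each generator maximizes its expected payment.\footnote{Mechanisms and strategies are assumed to be measurable. We write $\E[Y;F]$ for the expectation of $Y$ times the indicator of the event $F$.}

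The \textit{welfare} is $\E[\theta z]$, the expected true cost saved relative to buying everything in the second stage. Its optimal value is $\E[\theta]$, and the ratio $\E[\theta z]/\E[\theta]$ is the \textit{efficiency}.

\begin{definition}\label{def:eta}
For a given distribution of $\theta$, take the supremum of the efficiency over all core-selecting mechanisms and all their equilibria. The guarantee $\eta_k$ is the infimum of this value over all distributions. The guarantee $\eta_k^{\mathrm{pure}}$ is defined in the same way with pure equilibria.
\end{definition}

Full efficiency is easy to obtain outside this class. The operator can make a take-it-or-leave-it offer to pay each generator $\theta/k$ for its whole supply, provided that all accept. Accepting is a dominant strategy, and the operator pays no more than it would in the second stage. A core-selecting mechanism cannot commit to such an offer, since it must honor any bids that together undercut $\theta$. Two features of the model matter here. If bids could be capped at the true costs, there would be no loss. If $\theta$ were announced before bidding, the linear bids with price $\theta/k$ would form an efficient equilibrium when ties favor the generators.

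Throughout, we use the notation
\begin{equation*}
D(s)=\Pr(\theta\geq s),\qquad r(s)=sD(s),\qquad\Lambda(s)=\int_s^\infty D(u)\,du,\qquad T(s)=r(s)+\Lambda(s).
\end{equation*}
Suppose that the bids are linear, that their prices add up to $s$, and that ties favor the generators. Then $r(s)$ is the expected value of the accepted bids, $\Lambda(s)$ is the expected revealed surplus, and $T(s)=\E[\theta;\theta\geq s]$ is the welfare. The function $D$ is left-continuous and upper semicontinuous. Since $\theta$ has a finite mean, $r(s)\to0$ as $s\to\infty$.

\section{Efficiency of Core-Selecting Mechanisms}\label{sec:3}

We first reduce arbitrary bids to a single random variable. This yields a necessary condition for equilibrium that holds under every core-selecting mechanism, and a sufficient condition for linear bids. We then use these conditions to determine $\eta_k$ and $\eta_k^{\mathrm{pure}}$, and finally turn to exchanges.

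\subsection{Equilibrium conditions via asking prices}

For a bid function $B$ and $s\in\R$, let $z_B(s)$ be the largest maximizer of $sz-B(z)$ over $[0,1]$. The following lemma is the payment identity of Myerson~\cite{myerson1981}, applied to the operator as a buyer.

\begin{lemma}\label{lem:ask}
For any random bid function $B$, there is a random variable $A\in[0,\infty]$ such that
\begin{equation*}
\E[z_B(s)]=\Pr(A\leq s),\qquad\E[B(z_B(s))]=\E[A;A\leq s]\qquad\forall s\in\R.
\end{equation*}
If $s$ is not an atom of $A$, then the maximizer of $sz-B(z)$ is almost surely unique.
\end{lemma}

We call $A$ the \textit{asking price} of $B$, and we take it to be independent of $\theta$. Expressions such as $r(A)$ and $T(A)$ are zero when $A=\infty$.

Any generator can add a linear markup to its bid and be paid at least the new bid. Adding up the $k$ resulting equilibrium conditions eliminates the payment rule.

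\begin{lemma}\label{lem:markup}
Suppose that $\theta$ has no atoms. Consider an equilibrium of a core-selecting mechanism, and let $A$ be the asking price of $B=\sum_lb_l$. Then the welfare is $\E[T(A)]$, and
\begin{equation}\label{eq:markup}
\E\big[(A+kt)\,D(A+t)\big]\leq\E[T(A)]\qquad\forall t\geq0.
\end{equation}
\end{lemma}

For the converse direction, define
\begin{equation*}
V(a)=\sup_{s\geq0}\,\big(ks-(k-1)a\big)D(s).
\end{equation*}
We call a total price $a\geq0$ \textit{sustainable} if $V(a)\leq T(a)$.

\begin{lemma}\label{lem:sustain}
Let ties be broken in favor of the largest dispatch.
\begin{itemize}
\item[(i)] Suppose that the rivals of a generator submit linear bids whose prices add up to a random variable $C$. Any bid for which this generator is paid as bid earns at most $\sup_{t\geq0}t\,\E[D(t+C)]$.
\item[(ii)] If $a$ is sustainable, then some core-selecting mechanism has a pure equilibrium in linear bids with welfare $T(a)$.
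\end{itemize}
\end{lemma}

Part (i) is the classical optimality of posted prices~\cite{myerson1981,riley1983}. All three lemmas are proved in Appendix~\ref{app:lemmas}.

\subsection{The best guarantee over all equilibria}

Our main result determines $\eta_k$ up to a constant factor in the base of the exponential.

\begin{theorem}\label{thm:mixed}
In the market~\eqref{eq:market}, the following statements hold.
\begin{itemize}
\item[(i)] Let $k\geq17$ and $D(s)=(1+s)^{-(k+3)/4}$. Every equilibrium of every core-selecting mechanism has efficiency at most $k\big(\tfrac{16}{k-1}\big)^{k-1}$.
\item[(ii)] Let $k\geq3$. For every distribution of $\theta$, some core-selecting mechanism has an equilibrium in linear bids with efficiency at least $(25k+1)^{-k}$.
\end{itemize}
In particular, $\eta_k=(\Theta(1/k))^k$.
\end{theorem}

The two parts are proved in Appendices~\ref{app:neg} and~\ref{app:pos}. For the distribution in part (i), a generator that knew the total asking price could choose a profitable markup, and the revealed surplus is too small to compensate all $k$ generators for not doing so. Trade can survive only if the scale of the asking price is uncertain. The proof turns~\eqref{eq:markup} into a differential inequality, which shows that the uncertainty must extend to prices of order $k^4$. The second stage price reaches this level with probability $(\Theta(1/k))^k$.

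Part (i) uses no deviations other than linear markups. It therefore remains true if only convex bids, or only linear bids, are admitted, and so it covers the LMP mechanism. Its proof also applies to correlated equilibria, as long as the correlating signals are independent of $\theta$.

The mechanism for part (ii) is of one of two kinds. If $D$ falls steeply at a price that carries enough welfare, a sustainable price exists and Lemma~\ref{lem:sustain} applies. Otherwise, the operator pays as bid and shares part of the revealed surplus among the generators who bid zero. In equilibrium, each generator then bids zero with probability $1/(25k+1)$. These mechanisms depend on the distribution of $\theta$, and their purpose is to show that part (i) is tight.

\subsection{The best guarantee over pure equilibria}

The construction above may require the generators to randomize. The next theorem shows that this is unavoidable once there are four of them.

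\begin{theorem}\label{thm:pure}
In the market~\eqref{eq:market}, with all bids of Section~\ref{sec:2} admitted,
\begin{equation*}
\eta_1^{\mathrm{pure}}=1,\qquad\eta_2^{\mathrm{pure}}=\tfrac12,\qquad\eta_3^{\mathrm{pure}}=\tfrac19,\qquad\eta_k^{\mathrm{pure}}=0\quad\forall k\geq4.
\end{equation*}
\end{theorem}

The proof is in Appendix~\ref{app:pure}. The lower bounds follow best replies upward from the price zero. Best-reply dynamics in Cournot's game were studied in~\cite{babaioff2017}. Here the ascent can stop as soon as the revealed surplus covers the gains from deviating. The upper bounds use widely separated price levels whose welfares approximately obey $\tau_i=k(\tau_{i+1}-\tau_{i+2})$. This recurrence has arbitrarily long positive solutions exactly when $k\geq4$. The same threshold lies behind the ratio $4$ of doubling strategies in online search~\cite{chrobak2006}.

\subsection{Exchanges with a known second stage cost}

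So far, the generators have been uncertain about the operator's data. We now show that the loss persists when these data are common knowledge and the uncertainty concerns another bidder.

Consider an exchange, in the sense of~\cite{karaca2020}, with the $k$ generators and one load. The generators are coupled as before and jointly inject $z\in[0,1]$. The load consumes $q\geq z$, and the operator imports $y=q-z$ at a fixed convex cost $d(y)\geq0$ with $d(0)=0$. Generators bid as in Section~\ref{sec:2}. The load reports an upper semicontinuous valuation that is zero at $q=0$ and may exclude some quantities. We assume that no bidder bids for quantities beyond its true capacity. The operator maximizes the reported valuation minus $B(z)+d(y)$, and the core is defined by the same inequalities as before, now over all $k+1$ bidders. Welfare is the expected true value of consumption minus the import cost, and efficiency is its ratio to the optimal welfare.

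\begin{theorem}\label{thm:exchange}
For every $k\geq17$, there is such an exchange, with linear true costs and valuations and finitely many independent types, for which the following statements hold.
\begin{itemize}
\item[(i)] Some mechanism is efficient, dominant-strategy incentive-compatible, ex post individually-rational and strongly budget-balanced.
\item[(ii)] Every Bayes-Nash equilibrium of every core-selecting mechanism has efficiency at most $5\big(\tfrac{16}{k-1}\big)^{k-1}$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:exchange} contains the construction. On rare peak days, the load needs so much power that it must bid for imports, and the marginal import price takes the role of $\theta$. Off-peak days carry nearly all of the welfare but can yield almost no revenue. The generators therefore bid for the peak days, and they are priced out of the others.

\section{Numerical Results}\label{sec:4}

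The bound in Theorem~\ref{thm:mixed}(i) is informative only for large $k$. To see the size of the loss in small markets, we return to~\eqref{eq:market} with an exponentially distributed price. In this case, Lemmas~\ref{lem:markup} and~\ref{lem:sustain} match exactly.

\begin{proposition}\label{prop:exp}
Let $D(s)=e^{-s}$, and let $a^*$ be the smallest $a\geq0$ with $ke^{a/k-1}\leq1+a$. The largest efficiency over all core-selecting mechanisms and all their equilibria is $(1+a^*)e^{-a^*}$. The MPCS mechanism has a symmetric equilibrium with efficiency $ke^{1-k}$, and the pay-as-bid mechanism has one with efficiency $(k+1)e^{-k}$.
\end{proposition}

The proof is in Appendix~\ref{app:exp}, and Table~\ref{tab:exp} evaluates the formulas. With five generators, the choice of payments within the core matters a great deal: the best rule attains $57\%$ of the optimum, against $9\%$ in the symmetric MPCS equilibrium. With ten generators, no choice attains $4\%$.

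\begin{table}[ht]
\caption{Efficiency under an exponentially distributed second stage price. The last two columns refer to the symmetric equilibria of Proposition~\ref{prop:exp}.}\label{tab:exp}
\begin{center}
\begin{tabular}{|r||l||l||l||l|}
\hline
$k$ & $a^*$ & Best core-selecting & MPCS & Pay-as-bid\\
\hline
$2$ & $0$ & $1$ & $0.736$ & $0.406$\\
\hline
$3$ & $0.17$ & $0.988$ & $0.406$ & $0.199$\\
\hline
$5$ & $1.47$ & $0.569$ & $0.092$ & $0.040$\\
\hline
$10$ & $5.17$ & $0.035$ & $1.2\times10^{-3}$ & $5.0\times10^{-4}$\\
\hline
$20$ & $13.32$ & $2.3\times10^{-5}$ & $1.1\times10^{-7}$ & $4.3\times10^{-8}$\\
\hline
\end{tabular}
\end{center}
\end{table}

\section{Conclusion}\label{sec:5}

We studied $k$ perfectly complementary generators who submit uncapped bids against an uncertain second stage price. The best efficiency that core selection can guarantee in this market is $(\Theta(1/k))^k$, and in pure strategies it can guarantee nothing for $k\geq4$. The negative results hold for every choice of payments from the core, so they cannot be avoided by approximating truthfulness more closely. A useful efficiency guarantee must rest on something else, such as limited complementarity, bid caps, or information released before bidding.

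The constant in the base of $\eta_k$ remains open between $1/25$ and $16$. We also do not know whether the positive result of Theorem~\ref{thm:mixed}(ii) extends to markets with other constraints.

\appendix

\section{Proofs of Lemmas~\ref{lem:ask}, \ref{lem:markup} and~\ref{lem:sustain}}\label{app:lemmas}

\paragraph{Lemma~\ref{lem:ask}.}
Fix $B$, and let $w(s)=\max_z\,(sz-B(z))$. The maximum exists by lower semicontinuity. The function $w$ is convex, and it vanishes for $s\leq0$. Every maximizer at $s$ is a subgradient of $w$ at $s$. Hence $z_B$ is nondecreasing, $w(s)=\int_0^sz_B(u)\,du$ for $s\geq0$, and the maximizer is unique wherever $z_B$ is continuous. The limit of $z_B(u)$ as $u\downarrow s$ is a maximizer at $s$, so $z_B$ is right-continuous. Moreover, $z_B(s)=0$ for $s<0$.

Thus $z_B$ is the distribution function of a random variable $A\in[0,\infty]$, and
\begin{equation*}
B(z_B(s))=sz_B(s)-w(s)=s\Pr(A\leq s)-\E[(s-A)^+]=\E[A;A\leq s].
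\end{equation*}
For random $B$, first draw $B$ and then draw $A$ from $z_B$. The mass of $A$ at $s$ is the expected jump of $z_B$ at $s$, which gives the last claim. \QEDA

\paragraph{Lemma~\ref{lem:markup}.}
Since $\theta$ has no atoms and is independent of the bids, ties have probability zero. The welfare is $\E[\theta z_B(\theta)]=\E[\theta;A\leq\theta]=\E[T(A)]$. By~\eqref{eq:core}, the expected payments add up to at most this value.

Suppose that generator $l$ replaces each of its bids $b_l(x)$ by $b_l(x)+tx$. The dispatch becomes $z=z_B(\theta-t)$, and the generator is paid at least $b_l(z)+tz$. Its equilibrium payment is therefore at least $\E[b_l(z)+tz]$. Summing over $l$ gives
\begin{equation*}
\E[T(A)]\geq\E[B(z)+ktz]=\E[A+kt;A\leq\theta-t]=\E[(A+kt)D(A+t)].
\end{equation*}
\QEDA

\paragraph{Lemma~\ref{lem:sustain}.}
(i) Let $A$ be the asking price of the generator's own bid $b$, independent of $\theta$ and $C$. The dispatch is $z_b(\theta-C)$. By Lemma~\ref{lem:ask}, the expected payment is $\E[A;A\leq\theta-C]=\E[A\,D(A+C)]$. Conditioning on $A$ gives the bound.

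(ii) If all generators submit the linear bid with price $a/k$, pay each of them $\theta z/k$. Otherwise, pay as bid. This satisfies~\eqref{eq:core}, because in the first case $z>0$ only if $\theta\geq a$. At the prescribed profile, each generator earns $T(a)/k$. By part (i), a deviation earns at most $\sup_{t\geq0}tD(t+(k-1)a/k)=V(a)/k\leq T(a)/k$. \QEDA

\section{Proof of Theorem~\ref{thm:mixed}(i)}\label{app:neg}

Let $\alpha=(k-1)/4\geq4$, so that $D(s)=(1+s)^{-\alpha-1}$. Then $\E[\theta]=1/\alpha$ and
\begin{equation}\label{eq:T}
T(s)=(1+1/\alpha)(1+s)^{-\alpha}-(1+s)^{-\alpha-1}.
\end{equation}
By Lemma~\ref{lem:markup}, the efficiency is at most $(\alpha+1)\E[(1+A)^{-\alpha}]$, and $\alpha+1\leq k$. It remains to prove the next lemma, which is used again in Appendix~\ref{app:exchange}.

\begin{lemma}\label{lem:ode}
For this distribution, every random variable $A\in[0,\infty]$ that satisfies~\eqref{eq:markup} has $\E[(1+A)^{-\alpha}]\leq\big(\tfrac{16}{k-1}\big)^{k-1}$.
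\end{lemma}

\noindent\textit{Proof.}
Write $Z=1+A$ and $\varphi(t)=\E[(Z+t)^{-\alpha}]$. We may assume that $\varphi(0)>0$. We have
\begin{equation*}
(A+kt)D(A+t)=(Z+t)^{-\alpha}+4\alpha t(Z+t)^{-\alpha-1}-(Z+t)^{-\alpha-1}.
\end{equation*}
Insert this and~\eqref{eq:T} into~\eqref{eq:markup}, and use $(Z+t)^{-\alpha-1}\leq Z^{-\alpha-1}$. The result is
\begin{equation*}
\varphi(t)-4t\varphi'(t)\leq(1+1/\alpha)\varphi(0).
\end{equation*}
The function $h(t)=1+1/\alpha-\varphi(t)/\varphi(0)$ is increasing and concave, and it satisfies
\begin{equation}\label{eq:ode}
h(0)=1/\alpha,\qquad4t\,h'(t)\leq h(t)\quad\forall t\geq0.
\end{equation}

We first bound $h$ at $t_0=2^{1/(\alpha+1)}-1\leq1/\alpha$. Since $Z\geq1$, we have $Z+t_0\leq(1+t_0)Z$, and hence $h'(0)\leq(1+t_0)^{\alpha+1}h'(t_0)=2h'(t_0)$. By concavity and~\eqref{eq:ode},
\begin{equation*}
h(t_0)-1/\alpha\leq t_0h'(0)\leq2t_0h'(t_0)\leq h(t_0)/2.
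\end{equation*}
Thus $h(t_0)\leq2/\alpha$.

Next, \eqref{eq:ode} says that $t^{-1/4}h(t)$ is nonincreasing. At $t_1=(\alpha/4)^4t_0\geq t_0$, this gives $h(t_1)\leq1/2$. Therefore,
\begin{equation}\label{eq:philow}
\frac{\varphi(t_1)}{\varphi(0)}\geq\frac12+\frac1\alpha\geq\frac{1+t_0}{2}=(1+t_0)^{-\alpha}.
\end{equation}

Finally, the function $f(u)=u(1+t_1u^{1/\alpha})^{-\alpha}$ is concave on $[0,\infty)$, because its derivative $(1+t_1u^{1/\alpha})^{-\alpha-1}$ is decreasing. Since $f(Z^{-\alpha})=(Z+t_1)^{-\alpha}$, Jensen's inequality gives
\begin{equation*}
\frac{\varphi(t_1)}{\varphi(0)}\leq\big(1+t_1\varphi(0)^{1/\alpha}\big)^{-\alpha}.
\end{equation*}
Comparing with~\eqref{eq:philow}, we obtain $\varphi(0)\leq(t_0/t_1)^\alpha=(4/\alpha)^{4\alpha}=\big(\tfrac{16}{k-1}\big)^{k-1}$. \QEDA

\section{Proof of Theorem~\ref{thm:mixed}(ii)}\label{app:pos}

Let $\varepsilon=1/(25k+1)$ and $\delta=k\varepsilon^k\E[\theta]$. We construct an equilibrium with welfare at least $\varepsilon^k\E[\theta]$. Ties are broken in favor of the largest dispatch.

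\paragraph{Case 1: $r(c)>4k\Lambda(c)+\delta$ for some $c$.}
Let $I=[0,(1+1/k)c]$, and let $a$ maximize $s^kD(s)$ over $I$.\footnote{Up to a constant, this is the value at symmetric profiles of the ordinal potential that Monderer and Shapley~\cite{monderer1996} give for Cournot games.} The maximum exists by upper semicontinuity, and it is positive. From $a^kD(a)\geq c^kD(c)$ and $a\leq(1+1/k)c$, we obtain $r(a)\geq r(c)/e$.

We show that $a$ is sustainable. For $s\in I$, Bernoulli's inequality gives
\begin{equation}\label{eq:bern}
\big(ks-(k-1)a\big)D(s)\leq a(s/a)^kD(s)\leq r(a).
\end{equation}
For $s>(1+1/k)c$, we have $(s-c)D(s)\leq\Lambda(c)\leq r(c)/(4k)$. As $s-c\geq c/k$, this also gives $D(s)\leq D(c)/4$. Note that $kc-(k-1)a>0$. Using~\eqref{eq:bern} at the point $c$, we find
\begin{equation*}
\big(ks-(k-1)a\big)D(s)=k(s-c)D(s)+\big(kc-(k-1)a\big)D(s)\leq\frac{r(c)+r(a)}{4}\leq\frac{e+1}{4}\,r(a)\leq r(a).
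\end{equation*}
Hence $V(a)\leq r(a)\leq T(a)$. Lemma~\ref{lem:sustain} provides an equilibrium with welfare $T(a)\geq\delta/e\geq\varepsilon^k\E[\theta]$, where we used $k\geq3$.

\paragraph{Case 2: $r(s)\leq4k\Lambda(s)+\delta$ for all $s$.}
We perturb the pay-as-bid game in the manner of Selten~\cite{selten1975}, by forcing each generator to bid zero with probability $\varepsilon$. We then show that the operator can afford to make these bids voluntary.

\textit{Step 1: The perturbed game.} Given a distribution $\sigma$ of prices, let $A_1,\ldots,A_k$ be independent, each equal to zero with probability $\varepsilon$ and otherwise drawn from $\sigma$. Let $C=A_2+\dots+A_k$ and $g_\sigma(t)=t\,\E[D(t+C)]$. We claim that some $\sigma$ satisfies
\begin{equation}\label{eq:fixed}
g_\sigma(t)=R:=\sup_{u\geq0}g_\sigma(u)\qquad\text{for $\sigma$-almost every $t$}.
\end{equation}
The argument is a standard one for discontinuous games~\cite{reny1999}. For every $\sigma$, we have $\varepsilon^{k-1}r(t)\leq g_\sigma(t)\leq r(t)$. Since $r(t)\to0$, there is a $\bar t$, independent of $\sigma$, such that the supremum in~\eqref{eq:fixed} can be taken over $[0,\bar t]$.

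The functions $D_n(s)=\E[\min\{1,(1+n(\theta-s))^+\}]$ are continuous and decrease to $D$. Define $g^n_\sigma$ with $D_n$ in place of $D$. Map each distribution $\sigma$ on $[0,\bar t]$ to the set of distributions supported on the maximizers of $g^n_\sigma$ in $[0,\bar t]$. In the weak topology, this correspondence has a closed graph and nonempty convex values, and its domain is compact and convex. By Glicksberg's theorem~\cite{glicksberg1952}, it has a fixed point $\sigma_n$. Pass to a subsequence along which $\sigma_n$ converges weakly to some $\sigma$.

For $n\geq m$ and $t\in[0,\bar t]$, we have
\begin{equation*}
\int g^m_{\sigma_n}\,d\sigma_n\geq\int g^n_{\sigma_n}\,d\sigma_n\geq g^n_{\sigma_n}(t)\geq t\,{\Pr}_{\sigma_n}(\theta>t+C).
\end{equation*}
Let $n\to\infty$, using the continuity of $D_m$ on the left and the portmanteau theorem on the right. Then let $m\to\infty$. This gives $\int g_\sigma\,d\sigma\geq t\,{\Pr}_\sigma(\theta>t+C)$. Letting $t\uparrow u$ yields $\int g_\sigma\,d\sigma\geq g_\sigma(u)$ for all $u\in(0,\bar t]$, which proves~\eqref{eq:fixed}. Since $R>0$, the distribution $\sigma$ has no mass at zero.

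\textit{Step 2: The available surplus.} Let $A=\sum_lA_l$, let $N$ be the number of zeros among the $A_l$, and let $H=\E[\Lambda(A);N\geq1]$. We claim that
\begin{equation}\label{eq:afford}
k\varepsilon R\leq H.
\end{equation}
By~\eqref{eq:fixed}, $\E[r(A)]=k(1-\varepsilon)R$. Since $\varepsilon/(1-\varepsilon)=1/(25k)$, the claim is equivalent to $\E[r(A)]\leq25kH$. The hypothesis of Case~2 gives
\begin{equation}\label{eq:N1}
\E[r(A);N\geq1]\leq4kH+\delta\Pr(N\geq1).
\end{equation}
For the event $N=0$, observe that $\Lambda(A-A_l)\geq\Lambda(A)+A_lD(A)$. Hence
\begin{equation*}
\sum_{l\in L}\Lambda(A-A_l)\geq k\Lambda(A)+r(A)\geq\tfrac54r(A)-\tfrac14\delta.
\end{equation*}
By independence,
\begin{equation*}
H\geq\E[\Lambda(A);N=1]=\frac{\varepsilon}{1-\varepsilon}\,\E\Big[\sum_{l\in L}\Lambda(A-A_l);N=0\Big].
\end{equation*}
The last two displays give
\begin{equation}\label{eq:N0}
\E[r(A);N=0]\leq20kH+\delta\Pr(N=0).
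\end{equation}
Finally, the event $N=k$ shows that $H\geq\varepsilon^k\Lambda(0)=\delta/k$. Adding~\eqref{eq:N1} and~\eqref{eq:N0}, we obtain $\E[r(A)]\leq24kH+\delta\leq25kH$, as claimed.

\textit{Step 3: The mechanism.} Pay every generator its bid. In addition, divide the fraction $k\varepsilon R/H$ of the revealed surplus $\theta z-B(z)$ equally among the generators, if any, who submit the linear bid with price zero. By~\eqref{eq:afford}, this mechanism is core-selecting.

Let each generator $l$ submit the linear bid with price $A_l$. The additional payments total $k\varepsilon R$ in expectation. By symmetry, a generator earns exactly $R$ from the price zero. By~\eqref{eq:fixed}, it earns $R$ from $\sigma$-almost every price. By Lemma~\ref{lem:sustain}(i), no other bid earns more. The profile is therefore an equilibrium. All prices are zero with probability $\varepsilon^k$, so the welfare is at least $\varepsilon^k\E[\theta]$. \QEDA

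\section{Proof of Theorem~\ref{thm:pure}}\label{app:pure}

\paragraph{Lower bounds.}
By Lemma~\ref{lem:sustain}, it suffices to find a sustainable price with enough welfare. If $a_0=0$ is sustainable, the efficiency is one. This always holds for $k=1$, since $V(0)=\max_sr(s)\leq\E[\theta]$. Assume from now on that $a_0$ is not sustainable.

As long as $a_j$ is not sustainable, let $a_{j+1}$ attain the supremum defining $V(a_j)$. This supremum is positive. It is attained because the positive part of the objective is upper semicontinuous and vanishes at infinity. In particular, $D(a_{j+1})>0$. Moreover, $a_{j+1}\neq a_j$, since otherwise $V(a_j)=r(a_j)\leq T(a_j)$.

The sequence is increasing. Indeed, $a_1>0$. If $a_j>a_{j-1}$, then adding the optimality conditions of $a_j$ and $a_{j+1}$ gives $D(a_{j+1})\leq D(a_j)$. If we had $a_{j+1}<a_j$, these two values would be equal, and $a_j$ would be strictly better than $a_{j+1}$ in the problem defining $V(a_j)$.

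Write $r_j=r(a_j)$, $\Lambda_j=\Lambda(a_j)$ and $w_j=(a_j-a_{j-1})D(a_j)$. Whenever $a_j$ is not sustainable, we have
\begin{equation}\label{eq:chain}
w_{j+1}\leq r_{j+1},\qquad\Lambda_j\geq w_{j+1}+\Lambda_{j+1},\qquad r_j+\Lambda_j<V(a_j)=r_{j+1}+(k-1)w_{j+1}.
\end{equation}
For $j=0$, this gives $\E[\theta]<kr_1$. Note also that $r_1=\max_sr(s)$.

Let $k=2$. If $a_1$ were not sustainable, \eqref{eq:chain} would give $r_1+\Lambda_1<r_2+w_2\leq r_1+\Lambda_1$. So $a_1$ is sustainable, and $T(a_1)\geq r_1>\E[\theta]/2$.

Let $k=3$. Whenever $a_j$ is not sustainable, \eqref{eq:chain} implies
\begin{equation*}
r_j\leq r_{j+1}+w_{j+1}-\Lambda_{j+1}\qquad\text{and}\qquad r_j-\Lambda_j\leq r_{j+1}-\Lambda_{j+1}.
\end{equation*}
Consequently, as far as the sequence is defined,
\begin{equation*}
r_1\leq2r_2-\Lambda_2\leq2(r_3+w_3-\Lambda_3)-(w_3+\Lambda_3)\leq3(r_3-\Lambda_3)\leq3(r_4-\Lambda_4)\leq\cdots.
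\end{equation*}
Every term with $j\geq1$ thus has $r_j\geq r_1/3>\E[\theta]/9$. If the sequence stops, its last term is the required price. Otherwise, it is bounded because $r(s)\to0$, so it increases to a limit $a$. As $V$ is Lipschitz and $D$ is left-continuous, $V(a)=\lim_j(r_{j+1}+2w_{j+1})=r(a)$. Hence $a$ is sustainable, and $T(a)\geq r(a)\geq\E[\theta]/9$.

\paragraph{Upper bounds.}
Suppose that the numbers $\tau_0>\tau_1>\dots>\tau_m>\tau_{m+1}=0$ satisfy
\begin{equation}\label{eq:tau}
k(\tau_{i+1}-\tau_{i+2})>\tau_i,\qquad i=0,\ldots,m-1.
\end{equation}
We show that $\eta_k^{\mathrm{pure}}\leq\tau_m/\tau_0$. For $M>1$ and $i=0,\ldots,m$, let $\theta$ take the value $s_i=M^i$ with probability $\gamma(\tau_i-\tau_{i+1})/M^i$, where $\gamma$ is a normalizing constant. Then $T(s_i)=\gamma\tau_i$. Put $\tilde s_i=s_{i+1}$ for $i<m$, and $\tilde s_m=s_m$. Define
\begin{equation*}
G_i=\big(k\tilde s_i-(k-1)s_i\big)D(\tilde s_i).
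\end{equation*}
Then $G_m=T(s_m)$. For $i<m$, we have $G_i\geq\gamma\big(k-(k-1)/M\big)(\tau_{i+1}-\tau_{i+2})$. By~\eqref{eq:tau}, we can fix $M$ so large that $G_i>T(s_i)$ for all $i<m$.

Consider a pure equilibrium of a core-selecting mechanism, with total bid $B$. Let $z_i=z_B(s_i)$, $z_{-1}=0$ and $\Delta_i=z_i-z_{i-1}\geq0$. The welfare, and hence the total expected payment, is at most $\sum_iT(s_i)\Delta_i$. Optimality of $z_i$ gives $B(z_i)-B(z_{i-1})\leq s_i\Delta_i$. Therefore,
\begin{equation*}
B(z_j)\leq\sum_{i\leq j}s_i\Delta_i\leq\sum_{i\leq j}\tilde s_i\Delta_i=:\tilde B(z_j).
\end{equation*}
Let $\tilde b_l=b_l+\tilde B-B$ on the set $\{0,z_0,\ldots,z_m\}$, and let $\tilde b_l=\infty$ elsewhere. This is a valid bid, and it changes the total bid to $\tilde B$. One maximizer of $\theta z-\tilde B(z)$ on this set is $z^\circ=\sum_{i:\,\tilde s_i\leq\theta}\Delta_i$.

Let generator $l$ deviate to $(1-\xi)\tilde b_l$, where $0<\xi<1$. The new dispatch $z'$ maximizes $\theta z-\tilde B(z)+\xi\tilde b_l(z)$. Comparing it with $z^\circ$ shows that $\tilde b_l(z')\geq\tilde b_l(z^\circ)$, however ties are broken. Letting $\xi\to0$, we see that the equilibrium payment of $l$ is at least $\E[\tilde b_l(z^\circ)]$. Summing over $l$ gives
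\begin{equation*}
\sum_{i=0}^mT(s_i)\Delta_i\geq\E\big[k\tilde B(z^\circ)-(k-1)B(z^\circ)\big]\geq\sum_{i=0}^mG_i\Delta_i.
\end{equation*}
This forces $\Delta_i=0$ for all $i<m$. The efficiency is then at most $T(s_m)/T(s_0)=\tau_m/\tau_0$.

It remains to choose the numbers. Set $\tau_{m+1}=0$, $\tau_m=1$ and $\tau_i=\kappa(\tau_{i+1}-\tau_{i+2})$. Read from $\tau_m$ backward, the sequence is $1,2$ for $\kappa=2$ and $m=1$. It is $1,3,6,9$ for $\kappa=3$ and $m=3$. For $\kappa=4$ and any $m$, it is $\tau_{m-n}=(n+1)2^n$. Now take $\kappa$ slightly below $\min\{k,4\}$, with the corresponding $m$. By continuity, the sequence remains strictly monotone, and~\eqref{eq:tau} holds. Letting $\kappa$ increase to $\min\{k,4\}$ gives the bounds $1/2$ for $k=2$ and $1/9$ for $k=3$. For $k\geq4$ it gives $2^{-m}/(m+1)$, with $m$ arbitrary. \QEDA

\section{Proof of Theorem~\ref{thm:exchange}}\label{app:exchange}

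\paragraph{The exchange.}
Let $\theta$ have the distribution of Theorem~\ref{thm:mixed}(i). For a positive integer $n$, let $\theta_n=\min\{n,\lceil n\theta\rceil/n\}$. Set $\bar v=4n^4$, $K=16n^8$ and $\gamma=1/(2^{K+1}-1)$. For $j=1,\ldots,n^2$, the import cost $d$ has slope $j/n$ on $[2j-2,2j]$. Generator~$1$ has capacity zero with probability $1/2$, in which case $z=0$. Otherwise, it has capacity one like the other generators. Independently, the load has one of the following types.
\begin{itemize}
\item \textit{Peak type} $j\in\{1,\ldots,n^2\}$ has unit value $\bar v$, capacity $2j$ and probability $\gamma\Pr(\theta_n=j/n)$.
\item \textit{Off-peak type} $i\in\{1,\ldots,K\}$ has unit value $v_i=2^{-i}/n$, capacity $1$ and probability $\gamma2^i$.
\end{itemize}

For part (i), the operator runs the efficient dispatch for the reported types, pays the generators nothing, and charges the load the import cost. The utility of the load equals the total welfare, and all other utilities are zero. The four properties follow.

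For part (ii), fix a core-selecting mechanism and a Bayes-Nash equilibrium. Let $A_n$ be the asking price of the generators' total bid $B$, where the randomness includes the outage. The core implies three facts that we use repeatedly. Each generator receives at least its bid. The load pays at most its reported valuation. Finally, by the constraint for $S=\emptyset$, the load pays at least $d(y)+\sum_{l\in L}p_l\geq0$.

\paragraph{Peak types.}
Fix a peak type $j$ and one of its bids, and write $s=j/n$. Let $W_0$ be the optimal revealed welfare when $z$ is fixed at zero. Imports can replace generation at a unit cost of at most $s$, so a dispatch $(q,z)$ has revealed welfare at most $W_0+sz-B(z)$. The core constraint for the coalition of the operator and the load then shows that the generators receive at most $sz$ in total. Moreover, $z\leq z_B(s)$, since otherwise reducing $z$ to $z_B(s)$ and importing the difference would be a strict improvement. The generators therefore receive at most $sz_B(s)$.

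Call the bid of the load \textit{firm} if $W_0$ is attained at some $q\geq2j-1$. For a firm bid, using this $q$ attains $W_0+sz-B(z)$ for every $z\in[0,1]$. Whatever the generators bid, the dispatched $z$ then maximizes $sz-B(z)$.

The load can obtain all $2j$ units by bidding any unit price above $s$, so its equilibrium utility is at least $2j(\bar v-s)$. This utility is at most $\bar v\,\E[q]$, which gives $\E[2j-q]\leq2js/\bar v\leq1/(2n)$. A bid that is not firm results in $q<2j-1$ during an outage. Hence the bid is firm with probability at least $1-1/n$, independently of the generators' bids.

\paragraph{Off-peak types.}
These types form a discrete equal-revenue distribution, and we bound their payments as in~\cite{myerson1981}. Let $q_i$ and $U_i$ be the expected consumption and utility of type $i$. Each type can abstain, and type $i$ can imitate type $i+1$. Thus $U_i\geq0$ and $U_i\geq U_{i+1}+v_{i+1}q_{i+1}$. The expected payment of the off-peak types, and so the generators' revenue from them, is at most
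\begin{equation}\label{eq:offrev}
\sum_{i=1}^K\gamma2^i\Big(v_iq_i-\sum_{i'>i}v_{i'}q_{i'}\Big)=2\gamma\sum_{i=1}^Kv_iq_i\leq\frac{2\gamma}{n}.
\end{equation}

Now condition on type $i$. Imports cost more than $v_i$ per unit, so the welfare is at most $v_i\E[z]$, and $0\leq U_i\leq\E[v_iz-B(z)]$. We also have $z/n-B(z)\leq z_B(1/n)/n$ for every $z$. Together these give $(1/n-v_i)\E[z]\leq\Pr(A_n\leq1/n)/n$, and so $\E[z]\leq2\Pr(A_n\leq1/n)$.

For every off-peak type, probability times unit value equals $\gamma/n$. The optimal welfare is therefore at least $K\gamma/(2n)$, while the peak types contribute at most $2n^2\bar v\gamma$. It follows that the efficiency is at most
\begin{equation}\label{eq:effn}
4\Pr(A_n\leq1/n)+1/n.
\end{equation}

\paragraph{Passing to the limit.}
We repeat the markup argument of Lemma~\ref{lem:markup}. After a deviation, we count only the revenue from peak types with firm bids. For all $t\geq0$ outside a countable set, no value of $\theta_n-t$ is an atom of $A_n$, so ties have probability zero. Using~\eqref{eq:offrev} and dividing by $\gamma$, we obtain for these $t$
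\begin{equation}\label{eq:approx}
(1-1/n)\,\E[A_n+kt;A_n+t\leq\theta_n]\leq\E[\theta_n;A_n\leq\theta_n]+2/n.
\end{equation}

Let $\beta=(16/(k-1))^{k-1}$. Suppose that, for every $n$, some core-selecting mechanism has an equilibrium with efficiency above $5\beta$. Along a subsequence, $A_n$ converges in distribution on the compact space $[0,\infty]$ to some $A$. The integrands in~\eqref{eq:approx} are bounded by $\theta+1+kt$. Their discontinuities have probability zero in the limit, because $\theta$ has no atoms and is independent of $A$. Hence $A$ satisfies~\eqref{eq:markup} for all $t$ outside a countable set, and by continuity for all $t\geq0$. The portmanteau theorem and Lemma~\ref{lem:ode} give
\begin{equation*}
\limsup_n\,\Pr(A_n\leq1/n)\leq\Pr(A=0)\leq\E[(1+A)^{-\alpha}]\leq\beta
\end{equation*}
along the subsequence. By~\eqref{eq:effn}, the efficiency is then below $5\beta$ for large $n$, a contradiction. Part (ii) therefore holds for some $n$. \QEDA

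\section{Proof of Proposition~\ref{prop:exp}}\label{app:exp}

Here $\E[\theta]=1$ and $T(s)=(1+s)e^{-s}$. Note that $a^*\leq k$. Consider an equilibrium with positive welfare, and let $\mu=\E[e^{-A}]$ and $a=\E[Ae^{-A}]/\mu$. The welfare is $(1+a)\mu$, and~\eqref{eq:markup} reads $(a+kt)e^{-t}\leq1+a$. If $a<k$, the choice $t=1-a/k$ gives $ke^{a/k-1}\leq1+a$. In all cases, $a\geq a^*$.

Jensen's inequality for the probability measure with density $e^{-A}/\mu$ gives $e^a\leq\Pr(A<\infty)/\mu$. The welfare is therefore at most $(1+a)e^{-a}\leq(1+a^*)e^{-a^*}$. This bound is attained by Lemma~\ref{lem:sustain}(ii), since $V(a^*)=ke^{-1-(k-1)a^*/k}\leq T(a^*)$.

Finally, suppose that each generator receives its bid plus a share $\lambda$ of the revealed surplus. This is the pay-as-bid mechanism for $\lambda=0$ and the MPCS mechanism for $\lambda=1/k$. Let the rivals of a generator submit linear bids with total price $C$. By Lemma~\ref{lem:ask}, a bid with asking price $A$ earns $\E[(A+\lambda)e^{-A-C}]$. This is maximized by the linear bid with price $1-\lambda$. These bids thus form an equilibrium, with welfare $T(k)$ under pay-as-bid and $T(k-1)$ under MPCS. \QEDA

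\end{document}
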